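# HYPERGRAPH S-T CUTS IN THE PLANE WITHOUT SUBMODULARITY

Claude

*Autonomous unpublished manuscript*

## Summary

Splitting functions let a hypergraph cut charge different penalties for different ways of dividing a hyperedge. In general hypergraphs, every nontrivial cardinality-based splitting function that is not submodular makes the minimum s-t cut problem NP-hard. We show that submodularity is unnecessary in planar hypergraphs. If all penalties for cut hyperedges lie in a fixed interval $[1,c]$, a minimum s-t cut can be found in polynomial time, whatever the splitting functions are and wherever the terminals lie. If the hyperedges are also scaled by weights, we give quasi-polynomial algorithms that are exact for polynomially bounded integer penalties and $(1+\varepsilon)$-approximate in general. The exact planar problem becomes NP-hard if we allow zero penalties, an unbounded ratio $c$, or exponentially large weights.

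## Introduction

Lawler [9] reduced the all-or-nothing hypergraph s-t cut problem to a graph cut problem. Veldt, Benson, and Kleinberg [13] extended the problem to general splitting functions. They showed that a cardinality-based function is graph reducible exactly when it is submodular. For 4-node hyperedges, with penalty $w_1$ for a 1-3 split and $w_2$ for a 2-2 split, this means $w_1\le w_2\le 2w_1$. They proved NP-hardness for $w_2<w_1$ and left $w_2>2w_1$ open. Adriaens et al. [1] then proved NP-hardness for every non-submodular cardinality-based function with $w_1>0$, along with hardness of approximation. Exact algorithms beyond submodularity must therefore use the structure of the hypergraph.

Planarity is a natural structure to try, since it turns s-t cuts into cycles [6] and makes maxcut tractable [5]. Earlier work on planar Boolean constraints, however, finds new tractable cases only under special algebraic conditions [3, 7]. A theorem of Fulla and Živný [4] even implies that non-submodular cuts stay NP-hard in the plane when arbitrarily many nodes can be pinned to either side.

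With just two terminals, no algebraic condition is needed. Positive penalties of comparable size suffice. In particular, the unweighted 4-node problem is tractable in the plane for all fixed $w_1,w_2>0$.

The usual shortest-cycle argument does not prove this. An optimal cut may contain extra dual cycles, because cutting a hyperedge in more places can make it cheaper. Also, a dual walk that visits a hyperedge twice does not pay the sum of two separate penalties. For bounded penalties, we prove that the whole optimal cut lies in a band of constant width around one cycle. For weighted hyperedges, we show that it has small balanced separators with short descriptions.

Our proofs borrow several ideas. The dual view of symmetric constraints appears in [3], and cutting at a sparse level and patching is familiar from [2]. The weighted algorithm draws on cycle separators [10], Voronoi separators [12], and the charging argument behind Klein's strip decomposition [8].

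## The Planar Hypergraph s-t Cut Problem

Let $\mathcal H=(V,E)$ be a hypergraph. Each hyperedge has a splitting function $\mathbf w_e:2^e\to\mathbb Q_{\ge0}$ with $\mathbf w_e(A)=\mathbf w_e(e\setminus A)$ and $\mathbf w_e(\emptyset)=0$. We want to solve

$$\min_{S\subseteq V}\ \sum_{e\in E}\mathbf w_e(S\cap e)\quad\text{s.t.}\quad s\in S,\ t\notin S. \tag{1}$$

The *penalties* of $e$ are the values $\mathbf w_e(A)$ with $\emptyset\ne A\ne e$, and $\lambda_e$ is the smallest of them. For an integer $c\ge1$, an instance has *spread* at most $c$ if each $\lambda_e$ is positive and each penalty of $e$ is at most $c\lambda_e$. Scaling hyperedges by positive weights preserves the spread. Splitting functions are given as tables. We write $N=\sum_e2^{|e|}$ and $r=\max_e|e|$, so $r\le\log_2N$.

The hypergraph is *planar* if its bipartite incidence graph is planar. We may assume that this graph is connected and that all hyperedges have at least two nodes. An embedding orders the nodes of each hyperedge cyclically. Join consecutive nodes by edges, using two parallel edges if $|e|=2$, so that $e$ becomes a face. We call these edges *gaps*. They form a connected plane multigraph $G$ on $V$, whose other faces we call *free*. Each gap lies between a hyperedge and a free face.

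Fix an s-t path in $G$. The *sign* of an edge set is the number of its edges on this path, modulo 2. An edge set is *Eulerian* if all its degrees are even. Sums of edge sets are symmetric differences.

By planar duality, the edge sets $\delta(S)$ of $G$ are exactly the Eulerian sets of the dual graph $G^*$. Such a set separates $s$ from $t$ exactly when its sign is 1. Since splitting functions are symmetric, the cost at $e$ depends only on which gaps of $e$ are cut. Problem (1) thus asks for a cheapest Eulerian set of sign 1 in $G^*$.

## Algorithms and Hardness Results

Running times omit a factor polynomial in the bit length of the penalties.

**Theorem 1.** *Fix $c$. In planar hypergraphs whose penalties all lie in $[1,c]$, a minimum s-t cut can be found in time polynomial in $N$.*

The exponent we obtain is very large, namely $2^{O(c^{13})}$. The next algorithm has a milder dependence on $c$ and allows weights.

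**Theorem 2.** *Consider planar hypergraphs of spread at most $c$.*

*(a) If the penalties are integers at most $W$, a minimum s-t cut can be found in time $2^{O(cr^2\log^4(NW))}$.*

*(b) For rational penalties and $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximate minimum s-t cut can be found in time $2^{O(cr^2\log^4(cN/\varepsilon))}$.*

**Theorem 3.** *The s-t cut problem is NP-hard in planar hypergraphs with bounded hyperedge size and cardinality-based splitting functions, in each of these settings:*

*(a) spread 2, with penalties written in binary;*

*(b) positive, polynomially bounded integer penalties, with unrestricted spread;*

*(c) penalties in $\{0,1\}$.*

## Proofs for Bounded Penalties

Assume that all penalties lie in $[1,c]$, and let $Y$ be the gap set of an optimal cut. At each free face, pair up the gaps of $Y$ arbitrarily. Form a multigraph $K$ whose vertices are the cut hyperedges and whose edges are these pairs. Then $E(K)$ is Eulerian of sign 1, and every Eulerian subset of sign 1 gives an s-t cut.

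**Lemma 4.** *Let $Y'\subseteq E(K)$ be Eulerian of sign 1, and let $Z,P\subseteq V(K)$. Suppose $Y'$ has no edge at any vertex of $Z\setminus P$, and has every edge at each vertex outside $Z\cup P$. Then $|Z|\le c|P|$.*

*Proof.* Compared with $Y$, the new cut saves at least 1 at each vertex of $Z\setminus P$. It pays at most $c-1$ more at each vertex of $P$, and the same elsewhere. Optimality gives $|Z\setminus P|\le(c-1)|P|$. ∎

Taking $Y'$ to be a component of sign 1 and $P=\emptyset$ shows that $K$ is connected. Let $C$ be a shortest cycle of sign 1 in $K$, and let $L$ be its length. Taking $Y'=E(C)$ gives $|V(K)|\le cL$.

**Projecting onto the cycle.** Distances in this section are measured in $K$. A walk between two vertices of $C$ forms a closed walk of sign 1 with one of the two arcs between them. That closed walk has length at least $L$, so the other arc is no longer than the walk. In particular, distances along $C$ equal distances in $K$. At most two vertices of $C$ are therefore at any given distance from a vertex of $C$.

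Fix a breadth-first forest rooted at $V(C)$. Let $Q(v)$ be the path from $v$ to its root $\pi(v)$, and call its length $y(v)$ the *height* of $v$. Put $H=1+\max_vy(v)$.

For an edge $f=uv$, let $\alpha(f)$ be the arc of $C$ between $\pi(u)$ and $\pi(v)$ for which $f+Q(u)+Q(v)+\alpha(f)$ has sign 0. If $\pi(u)=\pi(v)$, the two arcs are $\emptyset$ and $C$. The argument above gives $|\alpha(f)|\le y(u)+y(v)+1$, which implies the following.

> (†) If both ends of $f$ have height at most $k$ and $g\in\alpha(f)$, then each end of $g$ is within distance $3k+1$ of each end of $f$.

For an edge set $D$, put $\alpha(D)=\sum_{f\in D}\alpha(f)$. Every odd-degree vertex of $\alpha(D)$ is the projection of an odd-degree vertex of $D$. The set $\alpha(E(K))$ is Eulerian of sign 1, so it equals $E(C)$.

For a vertex set $Z$, let $D(Z)$ be the edges with an end in $Z$, and let $\Gamma(Z)$ be the neighbors of $Z$ outside $Z$. All odd-degree vertices of $D(Z)$ lie in $\Gamma(Z)$.

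**Lemma 5.** *Every $Z\subseteq V(K)$ satisfies*

$$|Z|\le c\Big(\sum_{v\in\Gamma(Z)}(y(v)+1)+|\alpha(D(Z))|\Big). \tag{2}$$

*Proof.* Add to $E(K)$ the sets $f+Q(u)+Q(v)+\alpha(f)$ for all $f=uv\in D(Z)$. The result is Eulerian of sign 1. It equals $E(K)+D(Z)+\alpha(D(Z))$ plus some paths $Q(v)$ with $v\in\Gamma(Z)$.

Apply Lemma 4 with $P$ consisting of the vertices of $\alpha(D(Z))$ and of all $Q(v)$ with $v\in\Gamma(Z)$. The ends of the paths that make up $\alpha(D(Z))$ already lie on these $Q(v)$. Hence $|P|$ is at most the quantity in parentheses. ∎

Let $B(o,\rho)$ be the set of vertices at distance less than $\rho$ from $o$. Let $S(o,\rho)$ be the set at distance exactly $\rho$.

**Lemma 6.** *If $o\in V(C)$ and $\rho\ge10cH$ is an integer, then $|B(o,\rho)|\le10c\rho$.*

*Proof.* Choose $o\in V(C)$ to maximize $m=|B(o,\rho)|$. Five balls of radius $\rho$, centered $0,\pm\rho,\pm2\rho$ steps along $C$ from $o$, cover $B(o,2\rho)$. So some $\rho'\in[\rho,2\rho)$ has $|S(o,\rho')|\le5m/\rho$. For $Z=B(o,\rho')$, (†) gives $|\alpha(D(Z))|\le4\rho+6H\le5\rho$. By (2),

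$$m\le c(5mH/\rho+5\rho)\le m/2+5c\rho.\qquad∎$$

The next lemma is the main structural result.

**Lemma 7.** *Let $q=10^5c^5$. Then $H\le H_0:=\lceil\exp(2400c^3q^2)\rceil$.*

*Proof.* Suppose not. Take a vertex $x$ of height $H-1$, and set

$$o=\pi(x),\qquad R=40c^2H,\qquad U=B(o,6R).$$

By Lemma 6, $|U|\le2400c^3H$. Since $\sum_{d=1}^{H-1}1/d\ge\ln H>2400c^3q^2$, there is a height $d\in[1,H-1]$ such that $X=\{v\in U:y(v)=d\}$ satisfies

$$d|X|\le H/q^2. \tag{3}$$

The set $X$ meets $Q(x)$, so it is nonempty and $d\le H/q^2$.

Call a vertex *high* if its height exceeds $d$. Call an edge *low* if it has no high end. Let $T$ be the set of high vertices and put $A=\alpha(D(T))$. Since $\alpha(E(K))=E(C)$, the low edges have image $E(C)\setminus A$ under $\alpha$. Let $I$ be the part of $C$ induced by the vertices within distance $5R$ of $o$.

*Step 1: $|A\cap E(I)|\le H/(20c)$.*

Cut $I$ at the vertices of $\pi(X)$ into at most $2|X|$ arcs. Every vertex of height $d$ that projects into $I$ belongs to $X$. So $A$ has even degree at the interior vertices of these arcs, and each arc is contained in $A$ or edge-disjoint from it.

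Consider an arc $J\subseteq A$. Put $k=\lfloor|J|/2\rfloor$, and suppose that $k>2qd$. Let $z$ be a middle vertex of $J$, and let $U_J$ be the set of vertices within distance $k-qd$ of $z$.

All vertices of $U_J$ have height less than $d$. Otherwise $U_J$ would contain a vertex of height exactly $d$, and that vertex would project into the interior of $J$. It follows that all of $U_J$ projects into the interior of $J$. The sets $U_J$ are therefore disjoint subsets of $U$.

Choose $\rho\in(k-2qd,\,k-qd]$ with $|S(z,\rho)|\le|U_J|/(qd)$, and let $Z=B(z,\rho)$. All edges of $D(Z)$ are low. We apply (†) to an edge $g$ of $C$.

- If $g$ has an end at distance less than $\rho-4d$ from $z$, then every low edge $f$ with $g\in\alpha(f)$ lies in $D(Z)$. Since $g\in A$, we get $g\notin\alpha(D(Z))$.
- If $g$ has an end at distance at least $\rho+4d$, then no $f\in D(Z)$ has $g\in\alpha(f)$.

Hence $|\alpha(D(Z))|\le16d$. As $|Z|\ge\rho$, inequality (2) gives

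$$k\le2qd+c|U_J|/q+16cd.$$

This also holds when $k\le2qd$, if we then set $U_J=\emptyset$. Summing $|J|\le2k+1$ over the arcs and using (3),

$$|A\cap E(I)|\le10qd|X|+\frac{2c|U|}{q}\le\frac{4810c^4H}{q}\le\frac H{20c}.$$

*Step 2: There is a set $Z\supseteq T\cap V(Q(x))$ with $\Gamma(Z)\subseteq X$ and $|\alpha(D(Z))|\le H/(20c)+6d$.*

If $I=C$, then $U=V(K)$ and $Z=T$ works. Assume instead that $C$ has a vertex $o'$ at distance more than $5R$ from $o$. Write $T_\rho=T\cap B(o,\rho)$.

By Lemma 6, some $\rho\in[R,2R)$ has $|S(o,\rho)|\le20c$. We have $\Gamma(T_\rho)\subseteq X\cup S(o,\rho)$. By (†), $\alpha(D(T_\rho))$ agrees with $A$ on edges having an end at distance less than $\rho-3H$ from $o$. It contains no edge having an end at distance at least $\rho+3H$. Thus (2) gives

$$|T_R|\le|T_\rho|\le c\big(2d|X|+20cH+H/(20c)+12H\big)\le33c^2H.$$

There are at least $36c^2H$ integers in $[4H,R)$. We can therefore choose a new radius $\rho$ in this range such that $S(o,\rho)$ has no high vertex. Put $Z=T_\rho$ and $Z'=T\setminus Z$. No edge joins these two sets. Hence $\Gamma(Z)\subseteq X$, all vertices of $\Gamma(Z')$ have height $d$, and

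$$A=\alpha(D(Z))+\alpha(D(Z')).$$

The odd-degree vertices of $\alpha(D(Z'))$ are at distance at least $\rho-d$ from $o$. By (†), this set has no edge at $o$. Following $C$ away from $o$, we see that it has no edge at any vertex closer than $\rho-d$.

Likewise, the odd-degree vertices of $\alpha(D(Z))$ are within distance $\rho+d$ of $o$, and this set has no edge at $o'$. So it has no edge at any vertex farther than $\rho+d$.

Apart from at most $4d+2\le6d$ edges, $\alpha(D(Z))$ is thus contained in $A\cap E(I)$. Step 1 now gives the claimed bound.

Finally, applying (2) to the set from Step 2 yields

$$H-1-d\le|Z|\le c\big(2d|X|+H/(20c)+6d\big)<H/10.$$

This contradicts $d\le H/q^2$. ∎

**Proof of Theorem 1.** Put $b=100c^2H_0$ and $w=2bc$. A *block* consists of:

- a nonempty set of at most $b$ hyperedges, connected through shared free faces;
- a nonempty even set of gaps in each of these hyperedges;
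- two sets, *in* and *out*, of free faces bordering these hyperedges. Their symmetric difference must be the set of free faces with an odd number of chosen gaps.

The cost of a block is the sum of its penalties. There are $N^{O(b)}$ blocks.

A *chain* is a cyclic sequence of blocks of total sign 1, in which each out-set equals the next in-set. The sum of the gap sets of a chain is an s-t cut. A chain is *locally disjoint* if it has more than $w$ blocks and no hyperedge occurs twice among any $w+1$ consecutive blocks.

We can find a cheapest locally disjoint chain, if one exists, in time $N^{O(bw)}$. Use a directed graph whose vertices are sequences of $w$ compatible, disjoint blocks, and whose arcs are such sequences of $w+1$ blocks. Give each arc the cost and sign of its last block. A cheapest closed walk of sign 1 is found by shortest paths in two copies of this graph, one for each sign.

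The algorithm computes this chain and its cut. It also enumerates all s-t cuts with at most $2cH_0(w+1)$ cut hyperedges, and it returns the best cut found.

If $L<2H(w+1)$, the enumeration finds an optimum, since $|V(K)|\le cL$. Otherwise, divide $C$ into $\lfloor L/(2H)\rfloor$ arcs, each with between $2H$ and $4H$ vertices. Their preimages under $\pi$ are connected, and have size at most $b$ by Lemmas 6 and 7. Since $|\alpha(f)|<2H$, every edge of $K$ stays within one preimage or joins consecutive ones. Between consecutive preimages, record the free faces used by an odd number of joining edges. This gives a locally disjoint chain whose cost is the optimal value OPT.

It remains to show that a locally disjoint chain of cost at most OPT has pairwise disjoint blocks, for then its cut is optimal. To do so, we also allow chains to contain *patches*. A patch is a gap set on at most $2b$ hyperedges, even in each, with in- and out-sets satisfying the same parity rule. It has nominal cost $w$ and may overlap anything. All in- and out-sets of a chain have sizes of the same parity, since each block or patch has an even number of gaps.

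Suppose blocks $B$ and $B'$ share a hyperedge. Their hyperedges, together with the bordering free faces, form a connected subgraph of $G^*$. In a connected graph, every vertex set of even size is the odd-degree set of some subgraph. So there is a gap set $P$ on these hyperedges whose odd-degree set is $\mathrm{out}(B)\triangle\mathrm{in}(B')$.

Delete $B$ and $B'$, leaving two stretches. Close the stretch following $B$ with the patch $P$, and close the other with the patch $P+B+B'$. The signs of the two cyclic sequences sum to 1. Keep the one of sign 1.

The discarded stretch either contains a patch or, by local disjointness of the original chain, contains at least $w$ blocks. In both cases its nominal cost is at least $w$. We also removed $B$ and $B'$, so the total nominal cost strictly decreases.

Repeat until the remaining blocks are pairwise disjoint. The resulting cut costs no more than its nominal cost, because the hyperedges of each patch contribute at most $2bc=w$. If any step took place, this cut would cost less than OPT, which is impossible. ∎

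## Proofs for Weighted Hyperedges

We first prove Theorem 2(a). Add a node inside each free face and join it to every corner. Treat each resulting triangle as a hyperedge whose penalties all equal 1. Multiply the original penalties by $N+1$, which exceeds the number of triangles. An optimal cut of the new instance restricts to an optimal cut of the old one.

We may thus assume that every face of $G$ is a hyperedge, and that $r\ge3$. The dual $G^*$ has the hyperedges as vertices, no loops, and maximum degree at most $r$. We identify edges of $G$ with their duals.

Give the edge between hyperedges $e$ and $e'$ the length $\ell(ee')=\lambda_e+\lambda_{e'}$, and let $\operatorname{dist}$ denote distance in $G^*$. Break ties between paths by a fixed infinitesimal perturbation. An *obstacle* is an edge set of one of two kinds:

- a walk in $G^*$ consisting of a shortest path, an edge, and another shortest path;
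- a *ball* $\{ee':\operatorname{dist}(o,e)+\ell(ee')+\operatorname{dist}(o,e')\le\rho\}$ with center $o$ and radius $\rho$.

For each pair of nodes and each union $O$ of at most 66 obstacles, fix a path between these nodes in $G-O$, if there is one. Call these paths, and all single edges, *basic*. There are $N^{O(1)}$ basic paths, and we can list them in polynomial time.

**Decomposing an optimal cut.** Let $S$ be optimal and put $Y=\delta(S)$. The set $Y$ is connected in $G^*$, since otherwise a component of sign 1 would be cheaper. In this section, $K$ denotes its vertex set.

Let $\Phi$ be the shortest-path forest of $G^*$ rooted at $K$. For $f\notin\Phi$, let $\chi(f)$ be the walk consisting of $f$ and the forest paths from its two ends to $K$. This walk is an obstacle, and we write $\mu(f)$ for its length. For $f\in Y$ we have $\mu(f)=\ell(f)$.

The graph $G'=G-\Phi$ is connected, because $\Phi$ is acyclic in the dual. Write $\delta'(X)=\delta(X)\setminus\Phi$. For every node set $X$,

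$$\delta(X)=\sum_{f\in\delta'(X)}\chi(f),\qquad\text{so}\qquad\ell(\delta(X))\le\mu(\delta'(X)). \tag{4}$$

Indeed, the two sides of the identity differ by a subset of $\Phi$ that has even degree at every vertex outside $K$. Such a subset is empty.

The set $Y\cup\Phi$ is connected and spanning in $G^*$. The remaining edges therefore form a forest $F$ in $G$, and each tree of $F$ lies on one side of the cut.

If $X$ is connected in $F$, then *$\delta'(X)$ forms a single closed walk in $G^*/\Phi$, using each edge once*. To see this, delete from $G^*/\Phi$ the edges of $F$ inside $X$. The remaining plane graph has vertex set $K$ and is connected, since it contains $Y$. The faces corresponding to $X$ have merged into one face, whose boundary is this walk.

Root each tree of $F$ and process its nodes from the leaves upward. For a node $v$, let $f_v$ be its parent edge, if it has one. Let $X_v$ consist of $v$ and the descendants still attached to it, and put

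$$\beta(v)=\mu\big(\delta'(X_v)\setminus\{f_v\}\big).$$

*Break* $f_v$ if $\mu(f_v)\le\beta(v)/4$. Call the final components *pieces*. Within a piece, $\beta$ does not increase from parent to child. Two pieces are adjacent if an edge of $G'$ joins them. Such an edge is either broken or in $Y$.

**Lemma 8.** *The adjacency graph of the pieces has diameter $O(cr\log(NW))$.*

*Proof.* Suppose $s,t\notin X$. Comparing $S$ with $S\setminus X$ gives

$$\sum_{e\in K,\ e\cap X\ne\emptyset}\lambda_e\le c\sum_{e\text{ split by }X}\lambda_e\le c\,\ell(\delta(X)).$$

By (4), the edges of $Y$ with an end in $X$ therefore have total length at most $cr\,\mu(\delta'(X))$.

For $i\ge1$, let $V_i$ be the union of the pieces at distance at least $i$ from both terminal pieces. Put $a_i=\mu(\delta'(V_i))$. Let $M_i$ be the total $\mu$-weight of the edges of $G'$ that join different pieces and have an end in $V_i$. These edges are of three kinds.

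- Edges of $Y$ contribute at most $cr\,a_i$.
- A broken edge whose lower piece lies in $V_i$ weighs at most a quarter of that piece's boundary in $G'$. Each piece is below at most one broken edge, and these boundaries total at most $2M_i$. Such edges contribute at most $M_i/2$.
- The other broken edges leave $V_i$ and contribute at most $a_i$.

Hence $M_i\le2(cr+1)a_i$. Since $M_{i+1}\le M_i-a_i$, the sequence halves every $O(cr)$ steps. It starts at $(NW)^{O(1)}$ and is at least 1 while $V_i$ is nonempty. So every piece is within distance $O(cr\log(NW))$ of a terminal piece. The lemma follows because the adjacency graph is connected. ∎

**Lemma 9.** *Any two nodes of a piece are joined by a walk inside that piece made of $O(\log(NW))$ basic paths.*

*Proof.* It suffices to reach any node $u$ from the top of its piece. Suppose we have reached $v$, with $u\in X_v$, and write $\beta=\beta(v)$. Let $v'$ be the last node on the tree path from $v$ to $u$ with $\beta(v')\ge\beta/2$. Each tree edge $g$ between $v$ and $v'$ is unbroken, so $\mu(g)>\beta/8$.

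We cover $\delta(X_v)$ by obstacles. First take $\chi(f_v)$, if $f_v$ exists, and take $\chi(f)$ for every other $f\in\delta'(X_v)$ with $\mu(f)>\beta/32$. This uses at most 33 obstacles.

The edges of $\delta'(X_v)\setminus\{f_v\}$ form a walk through $K$ of $\mu$-length $\beta$. Choose at most 33 of its vertices as centers, so that each of its vertices is within distance $\beta/32$ of a center. Take the balls of radius $\beta/8$ about these centers. For each remaining $f$, one of these balls contains $\chi(f)$, because $2\cdot\beta/32+2\mu(f)\le\beta/8$. If $\beta=0$, no balls are needed.

By (4), the union $O$ of these obstacles contains $\delta(X_v)$. It contains no tree edge $g$ between $v$ and $v'$. Indeed, $g$ lies on no $\chi(f)$ with $f\ne g$, and $\mu(g)>\beta/8$ excludes it from every ball of radius $\beta/8$ centered in $K$.

Thus the basic path from $v$ to $v'$ in $G-O$ exists and stays in $X_v$. If $v'\ne u$, one more tree edge leads to a node whose $\beta$-value is less than $\beta/2$. These values are nonnegative integers bounded by $(NW)^{O(1)}$, so we reach $u$ in $O(\log(NW))$ rounds. ∎

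Put $\kappa=\Theta(cr\log^2(NW))$, with a sufficiently large constant. Let $\mathcal C$ be the family of bipartitions of $V(G^*)$ whose crossing edges are a sum of at most $\kappa$ basic paths. We can list $\mathcal C$ in time $N^{O(\kappa)}$ without knowing $Y$.

**Lemma 10.** *Let $Z\subseteq K$ with $|Z|\ge2$. Some bipartition in $\mathcal C$ is crossed by at most $\kappa$ edges of $Y$ and has at most $(1-\frac1{2r})|Z|$ vertices of $Z$ on each side.*

*Proof.* Join the trees of the pieces along a breadth-first tree of their adjacency graph. This gives a spanning tree of $G$, whose complementary edges form a spanning tree of $G^*$.

The dual tree has a vertex whose removal leaves at most $|Z|/2$ vertices of $Z$ in each component. One component has at least $(|Z|-1)/r\ge|Z|/(2r)$ of them. The edge leading to that component defines a bipartition with the required balance. Its crossing edges form a fundamental cycle $D$ of the primal tree.

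By Lemma 8, $D$ consists of $O(cr\log(NW))$ single edges and paths inside pieces. Only the single edges can belong to $Y$. Replace each path by a walk from Lemma 9, and let $D'$ be the sum of the resulting closed walk.

The set $D'$ is Eulerian in $G$, so it defines a bipartition in $\mathcal C$. Moreover, $D'\cap Y=D\cap Y$. Since $Y$ is connected in $G^*$, the two bipartitions divide $K$ in the same way. ∎

**Proof of Theorem 2.** (a) A subproblem consists of a set $U$ of hyperedges, a set $B$ of selected dual edges leaving $U$, and a depth budget $i$. For each sign, we seek a cheap set $D$ of edges inside $U$ with that sign, such that $D\cup B$ has even degree throughout $U$. Its cost is the total penalty in $U$.

We first try $D=\emptyset$. If $i>0$, we also split $U$ by every bipartition in $\mathcal C$, select at most $\kappa$ edges between the parts in every possible way, and solve both parts with budget $i-1$. We keep the cheapest feasible combination for each sign.

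Suppose $B$ is the set of edges of $Y$ leaving $U$, and $|U\cap K|\le(1-\frac1{2r})^{-i}$. We claim that the procedure finds a solution with the same sign as the part of $Y$ inside $U$, and with no greater cost. If $|U\cap K|\le1$, that part is empty. Otherwise the claim follows by induction from Lemma 10 with $Z=U\cap K$.

Starting with all hyperedges and budget $O(r\log N)$ therefore finds an optimum. The time is $N^{O(\kappa r\log N)}$, which is within the stated bound.

(b) Let $m=|E|$. Guess the largest $\lambda_e$ among the hyperedges cut by an optimum, and call it $\Lambda$. Then $\Lambda\le\mathrm{OPT}\le cm\Lambda$. Cap all penalties at $3cm\Lambda$ and round them up to multiples of $\varepsilon\Lambda/m$. The spread stays at most $c$, since $c$ is an integer. After rescaling, part (a) applies with $W=O(cm^2/\varepsilon)$.

The cut it returns has rounded cost at most $\mathrm{OPT}+\varepsilon\Lambda<3cm\Lambda$. It therefore pays no capped penalty, and its true cost is at most $(1+\varepsilon)\mathrm{OPT}$. ∎

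## Proof of Hardness

**Proof of Theorem 3.** We reduce from the NP-hard problem of 2-coloring variables so that none of a given list of triples is monochromatic [11].

Start with a row of nodes $s,t,x_1,\dots,x_n$, and call the pair $s,t$ the *head*. A *gate* replaces a consecutive run of the current row, including the head, by the same number of new nodes. Each new node is designated as the copy of a different old node. The old and new nodes together form a hyperedge. We use three kinds of gate:

- move the head past one adjacent variable;
- swap the two variables just to the right of the head;
- test the three variables just to the right of the head.

A polynomial number $m$ of gates suffices to bring each triple next to the head and test it. Drawing the gates in order from top to bottom shows that the hypergraph is planar. Each hyperedge has at most ten nodes.

Call a split of a gate *valid* if it separates the two old head nodes and puts every new node on the same side as the node it copies. For a test, the three variables must also not lie on one side. Validity is preserved by exchanging the sides. An s-t cut with all gates valid exists exactly when the required coloring exists.

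Gate $j$ charges $p_j$ for a valid split and $p'_j$ for any other nontrivial split. In any s-t cut, the first invalid gate has its old head nodes separated, so it pays $p'_j$. Suppose that $p'_j>\sum_{i\ge j}p_i$ for all $j$. Then a cut of cost at most $\sum_jp_j$ exists exactly when the coloring does. For the three settings, take

$$\text{(a) }\ p_j=2^{m-j},\ p'_j=2p_j;\qquad\text{(b) }\ p_j=1,\ p'_j=m+1;\qquad\text{(c) }\ p_j=0,\ p'_j=1.$$

To make a gate cardinality-based, enlarge its $i$th node to a consecutive group of $2^{i-1}$ nodes, using fresh nodes. Tie each group together with a path of ordinary edges of weight $1+\sum_jp_j$. This preserves planarity, and no cut within the threshold splits a group. The binary expansion of the number of nodes on one side then specifies the original split. We define the penalty of each cardinality accordingly. ∎

## Applications to Cardinality-Based Cuts

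Fix a hyperedge size $r$ and positive rational penalties $w_1,\dots,w_{\lfloor r/2\rfloor}$, where $w_i$ is charged when the smaller side has $i$ nodes. After rescaling, Theorems 1 and 2 apply. When these penalties are not submodular, we obtain the following comparison.

| Problem | General hypergraphs [1] | Planar hypergraphs |
|---|---|---|
| Exact, unweighted | NP-hard | Polynomial time |
| Exact, polynomially bounded integer weights | NP-hard | Quasi-polynomial time |
| Approximate, arbitrary weights | APX-hard | $1+\varepsilon$ in time quasi-polynomial in $N/\varepsilon$ |

For 4-node hyperedges, this covers both the range $0<w_2<w_1$ proved hard in [13] and the range $w_2>2w_1$ left open there.

Two questions remain. We do not know whether polynomially bounded weights admit a polynomial-time algorithm. Also, Theorem 3(a) uses specially designed splitting functions, so it does not settle the exact planar 4-node problem with weights written in binary.

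## References

[1] F. Adriaens, V. Bengali, I. Kumpulainen, N. Tatti, and N. Veldt. Improved hardness and approximations for cardinality-based minimum s-t cuts problems in hypergraphs. arXiv:2409.07201.

[2] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45(5), 1998.

[3] Z. Dvořák and M. Kupec. On planar Boolean CSP. In *ICALP*, 2015.

[4] P. Fulla and S. Živný. On planar valued CSPs. arXiv:1602.06323.

[5] F. Hadlock. Finding a maximum cut of a planar graph in polynomial time. *SIAM J. Comput.*, 4(3), 1975.

[6] A. Itai and Y. Shiloach. Maximum flow in planar networks. *SIAM J. Comput.*, 8(2), 1979.

[7] A. Kazda, V. Kolmogorov, and M. Rolínek. Even delta-matroids and the complexity of planar Boolean CSPs. arXiv:1602.03124.

[8] P. N. Klein. A subset spanner for planar graphs, with application to subset TSP. In *STOC*, 2006.

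[9] E. L. Lawler. Cutsets and partitions of hypergraphs. *Networks*, 3(3), 1973.

[10] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 36(2), 1979.

[11] L. Lovász. Coverings and colorings of hypergraphs. In *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 1973.

[12] D. Marx and M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In *ESA*, 2015.

[13] N. Veldt, A. R. Benson, and J. Kleinberg. Hypergraph s-t cuts with general splitting functions. *SIAM Workshop on Network Science*, 2020. Full version: arXiv:2001.02817.
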